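\documentclass[onecolumn]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}

\title{Periodic Decentralized Momentum SGD without a Spectral Gap:\\ Linear Speedup and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bound of Gao and Huang for periodic decentralized momentum SGD (PD-SGDM) grows like $\rho^{-2}$, where $\rho$ is the spectral gap of the mixing matrix. We determine how far this dependence can be reduced. The method converges on every connected network, even when $\rho=0$ and the workers only pass their models around a ring without averaging them. On that ring, with communication period $p$ and a large number $T$ of iterations, the best worst-case error for exact gradients is $\Theta(\sqrt{p/(T\log T)})$. On a symmetric bipartite network it is $\Theta(1/\sqrt{T\log T})$. With stochastic gradients, $K$ workers still obtain a linear speedup, after a transient that on the ring lasts $e^{\Theta(Kp)}$ iterations. These results depend on the momentum buffers staying with the workers. If momentum is removed, or is communicated together with the model, every choice of step size and momentum coefficient has error $\Omega(1/\log T)$. Keeping the buffer private thus reduces the iteration complexity from exponential to polynomial.
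\end{abstract}

\section{Introduction}
In decentralized training, $K$ workers cooperate without a server to solve
\begin{equation}
\min_{\x\in\mathbb{R}^d} f(\x)=\frac1K\sum_{k=1}^K f^{(k)}(\x) ,
\end{equation}
where $f^{(k)}(\x)=\E_{\xi}F^{(k)}(\x;\xi)$ is the smooth, possibly non-convex loss of worker $k$. A worker alternates between local updates and replacing its model by a weighted mean of its neighbors' models. The weights form a matrix $W$, and its spectral gap $\rho$ is the fraction of the disagreement that one exchange is sure to remove.

Gao and Huang \cite{gao} introduced PD-SGDM, in which the workers run momentum SGD and exchange models once every $p$ iterations. The earlier method of \cite{yu} also exchanges the momentum buffers, whereas PD-SGDM keeps them private to save bandwidth. After tuning the step size, Theorem~1 of \cite{gao} bounds the mean squared gradient norm over $T$ iterations by
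\begin{equation}\label{old}
O\Big(\frac{\sigma}{\sqrt{KT}}+\Big(\frac{p}{\rho T}\Big)^{2/3}\Big) ,
\end{equation}
where $\sigma^2$ is the gradient variance. This gives the linear speedup rate $O(1/\sqrt{KT})$ when $\rho$ is at least of order $pK^{3/4}T^{-1/4}$.

How small can $\rho$ really be? The assumption on $W$ in \cite{gao} admits connected networks with $\rho=0$, such as an even ring with weight $1/2$ on each neighbor, and Eq.~(\ref{old}) says nothing about them. One would expect failure there, because negative curvature pushes the models apart and communication does not pull them together. We prove that this failure occurs for decentralized SGD and for the method with shared buffers. It does not occur for PD-SGDM. A private buffer acts on all the models that pass through its worker, and this coupling can take the place of averaging. Our contributions are the following.
\begin{itemize}
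\item We prove a convergence bound for the unmodified PD-SGDM that holds for every irreducible doubly stochastic $W$. To our knowledge, it is the first linear speedup result for non-convex problems in which communication need not contract the disagreement at all.
\item We prove lower bounds for every step size and momentum coefficient. At $\rho=0$ they match the upper bounds, including the logarithm and the dependence on $p$. On a family of networks with small positive gap, they show that the critical gap for linear speedup is $Kp^2/T$, up to an additive $p\log T/T$.
\item We show that the error at $\rho=0$ is $\Omega(1/\log T)$ if the buffer is shared or absent. This is an exponential separation between the buffer designs of \cite{gao} and \cite{yu}, in favor of the one that communicates less.
\end{itemize}

\section{Related Works}
\textbf{Decentralized Training}. Linear speedup for decentralized SGD was proved in \cite{lian}. The analysis in \cite{koloskova} allows local updates and changing graphs, provided that the disagreement contracts over each window of iterations. Finer descriptions of the topology appear in \cite{vogels,takezawa} and, for gradient tracking, in \cite{alghunaim}. As far as we know, all these guarantees need contraction. For convex problems, the accelerated method of \cite{kluger} needs only a one-sided spectral gap. In PD-SGDM with $\rho=0$, by contrast, a disagreement can persist forever when the gradients vanish. Our measure of connectivity $s$ is due to Chatterjee \cite{chatterjee}, who showed that it governs the time averages of a Markov chain even if the chain never mixes.

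\textbf{Momentum}. Private buffers are usually regarded as a compromise. They can perform poorly on heterogeneous data \cite{lin}, and the bound in \cite{iacob} improves when they are synchronized more often. The closest precedent we know for a provable benefit of momentum is \cite{huang}, which shortens the transient time by tracking the averaged momentum. That method communicates a second vector and requires $\rho>0$.

\textbf{Communication without Averaging}. WASH \cite{fournier} randomly permutes parameters among models, with or without the optimizer state. Its authors note that permutations preserve the consensus distance, and they find experimentally that the final models can nevertheless be averaged. Our results concern a fixed mixing matrix, so they do not cover that algorithm.

\textbf{Proof Techniques}. Lemma~\ref{mean} uses the standard view of the buffer as an estimate of the gradient \cite{liu,cutkosky}. For the lower bound we prescribe a run and then interpolate losses that generate it, as was done for SGD in \cite{drori}. The interpolation uses Wells's extension theorem \cite{wells,azagra}. The new ingredients are an energy estimate that replaces contraction (Lemma~\ref{energy}) and the unstable runs of Lemma~\ref{unstable}.

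\section{Preliminaries}
\subsection{Notations}
Worker $k$ holds the model $\x_t^{(k)}$ and the buffer $\m_t^{(k)}$, and $\bar\x_t$ is the mean of the models. The period is any integer $p\ge1$. A run has $R$ rounds and $T=Rp\ge2$ iterations, and round $r$ consists of the iterations $rp\le t<(r+1)p$. We write $\beta=1-\mu$ for the momentum coefficient $\mu\in[0,1)$, and we put $J=\mathbf{1}\mathbf{1}^T/K$ and $\Pi=I-J$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

\subsection{Decentralized Training}
\begin{assumption}\label{graph}
$K\ge2$, and $W=[w_{kj}]$ is nonnegative, doubly stochastic and irreducible.
\end{assumption}
We do not require symmetry. Define
\begin{equation}
\rho=1-\|W-J\|_2 ,\qquad s=\min\Big\{1,\ \min_{\mathbf{v}\perp\mathbf{1},\,\|\mathbf{v}\|=1}\|(I-W)\mathbf{v}\|\Big\} .
\end{equation}
Then $0\le\rho\le s$, and irreducibility gives $s>0$. For symmetric $W$, $\rho$ is the gap used in \cite{gao}.

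\begin{definition}
For $h\ge2$, $W$ is $h$-cyclic if the workers split into classes $\mathcal{C}_i$, $i\in\mathbb{Z}_h$, such that $k\in\mathcal{C}_i$ and $w_{kj}>0$ imply $j\in\mathcal{C}_{i+1}$.
\end{definition}
Double stochasticity forces the classes to have equal size. A cyclic matrix preserves the norm of every vector that is constant on the classes, so it has $\rho=0$. Bipartite networks without self-loops are $2$-cyclic, and the rotation of a ring is $K$-cyclic.

\subsection{Assumption}
\begin{assumption}\label{loss}
Each $f^{(k)}$ is $1$-smooth, and $f(\x_0)-\inf f\le1$. The samples are independent across workers and iterations. The stochastic gradients are unbiased, have norm at most $1$, and have variance at most $\sigma^2\le1$.
\end{assumption}
This is the setting of \cite{gao} in normalized units. A problem with smoothness $L$, gradient bound $G$ and initial gap $\Delta$ takes this form when $f^{(k)}(\x)$ is replaced by $LH^{-2}f^{(k)}(H\x/L)$, where $H=\max\{G,\sqrt{L\Delta}\}$.

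\section{Methodology}
\subsection{Convergence without a Spectral Gap}
Algorithm~\ref{alg} restates the method of \cite{gao}. Its \emph{shared-buffer variant} follows \cite{yu} and also replaces $\m_t^{(k)}$ by $\sum_jw_{kj}\m_t^{(j)}$ at each communication. For $\mu=0$, both are periodic decentralized SGD.

\begin{algorithm}[h]
\caption{PD-SGDM \cite{gao}, as run by worker $k$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\x_0^{(k)}=\x_0$, $\m_{-1}^{(k)}=\mathbf{0}$, $\eta>0$, $\mu\in[0,1)$, $p$, $W$.
\FOR{$t=0,\dots,T-1$}
\STATE $\m_t^{(k)}=\mu\m_{t-1}^{(k)}+\nabla F^{(k)}(\x_t^{(k)};\xi_t^{(k)})$
\STATE $\x_{t+1/2}^{(k)}=\x_t^{(k)}-\eta\m_t^{(k)}$
\STATE $\x_{t+1}^{(k)}=\sum_jw_{kj}\x_{t+1/2}^{(j)}$ if $p$ divides $t+1$, and $\x_{t+1}^{(k)}=\x_{t+1/2}^{(k)}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

For fixed $W,p,T,\sigma$, we study the worst case of the quantity bounded in \cite{gao},
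\begin{equation}
\Err(\eta,\mu)=\sup\ \frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\x_t)\|^2 ,\qquad \Err^*=\inf_{\eta,\mu}\Err(\eta,\mu) .
\end{equation}
The supremum is over all problems, in any dimension, that satisfy Assumption~\ref{loss}. We write $\Err_{\rm sh}(\eta,\mu)$ for the same quantity for the shared-buffer variant.

A small example shows why the two methods differ. Let two workers swap models at every iteration, on losses with curvature $-1$. With private buffers, the difference of the models obeys a recursion with characteristic equation $(z+1)(z-\mu)=-\eta z$. For small $\eta$ it therefore grows at rate about $\eta/(1+\mu)$. With shared buffers the rate is about $\eta/(1-\mu)$, which is also the effective step size of the mean. As $\mu\to1$, private buffers let the mean advance much faster than the models separate. The next theorem extends this to general losses and networks.

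\begin{theorem}\label{upper}
There is a universal constant $C$ with the following property. Under Assumptions~\ref{graph} and~\ref{loss}, let $\eta=\beta^2/4$ and $a=\beta p\le s$, and put $\kappa=a^2+a^3/s^2$. Then
\begin{equation}\label{main}
\frac1T\sum_{t=0}^{T-1}\E\Big[\|\nabla f(\bar\x_t)\|^2+\frac1K\sum_{k=1}^K\|\x_t^{(k)}-\bar\x_t\|^2\Big]\le\frac{12}{\beta T}+\frac{4\beta\sigma^2}{K}+\frac{Ca^2}{s^2}\,\Gamma ,
\end{equation}
where one may take
\begin{enumerate}
\item[(i)] $\Gamma=\exp(C\kappa R)$ for every $W$;
\item[(ii)] $\Gamma=1$ if $\rho\ge C\kappa$;
\item[(iii)] $\Gamma=p^2\log^2(eR)\exp\big(C(a^2/p+a^3/s^2)R\big)$ if $W$ is symmetric.
\end{enumerate}
\end{theorem}
Supplement~\ref{proof1} contains the proof. The step size lies within the range $\eta<(1-\mu)^2/2$ of \cite{gao}. Since Eq.~(\ref{main}) includes the consensus error, it also bounds the squared gradient at the model of a random worker, so no final averaging is needed.

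\begin{corollary}\label{cor1}
Under Assumptions~\ref{graph} and~\ref{loss},
\begin{equation}\label{tuned}
\Err^*\lesssim\frac{\sigma}{\sqrt{KT}}+\frac{1}{(sR)^{2/3}}+\frac{1}{\sqrt{\rho R^2+R\log(e+s^4R)}} .
\end{equation}
\end{corollary}

\begin{remark}
Because $s\ge\rho$, Eq.~(\ref{tuned}) implies Eq.~(\ref{old}). The gap now appears only in the last term, which is $o(T^{-1/2})$ for fixed $W$ and $p$ even when $\rho=0$. Hence PD-SGDM eventually has a linear speedup on every connected network.
\end{remark}

\subsection{Matching Lower Bounds}
We next show that the last term of Eq.~(\ref{tuned}) is necessary, and that it cannot be attained without private momentum. If $W_0$ is cyclic, the matrix $(1-\rho)W_0+\rho J$ has spectral gap exactly $\rho$.

\begin{theorem}\label{lower}
There is a universal constant $c\in(0,1/2)$ with the following property. Let $W_0$ be $h$-cyclic, $W=(1-\rho)W_0+\rho J$, and $\theta=\rho+8(\log T)/R$. Put $B=1$ if $h\ge3$ and $B=p$ if $h=2$. For all $\eta>0$ and $\mu\in[0,1)$,
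\begin{align}
\Err(\eta,\mu)&\gtrsim\frac{1}{R\sqrt{B\theta}}+\frac{\min\{1,\beta p\}}{RB\theta}&&\text{if }B\theta\le c ,\label{low1}\\
\Err_{\rm sh}(\eta,\mu)&\gtrsim\frac1{R\theta}&&\text{if }\theta\le c .\label{low2}
\end{align}
The hard problems have exact gradients and dimension at most $h+1$.
\end{theorem}
The proof is in Supplement~\ref{proof2}. Together, the two theorems determine the rate at zero gap. Both corollaries are derived in Supplement~\ref{proof3}.

\begin{corollary}\label{cor2}
Under Assumptions~\ref{graph} and~\ref{loss}, let $T\ge\max\{T_0,(p^2/s)^5\}$, where $T_0$ is a universal constant.
\begin{enumerate}
\item[(a)] If $W$ is $h$-cyclic with $h\ge3$, then
\[
\sqrt{\frac{p}{T\log T}}\ \lesssim\ \Err^*\ \lesssim\ \frac{\sigma}{\sqrt{KT}}+\sqrt{\frac{p}{T\log T}} .
\]
\item[(b)] If $W$ is symmetric and $2$-cyclic, then
\[
\frac{1}{\sqrt{T\log T}}\ \lesssim\ \Err^*\ \lesssim\ \frac{\sigma}{\sqrt{KT}}+\frac{1}{\sqrt{T\log T}} .
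\]
\item[(c)] In both cases, all $\eta$ and $\mu$ satisfy $\Err_{\rm sh}(\eta,\mu)\gtrsim1/\log T$ and $\Err(\eta,\mu)\gtrsim(1-\mu)/(p\log T)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Fix one of these networks and a period. Tuned PD-SGDM has error at most $\varepsilon^2$ after $O(\varepsilon^{-4})$ iterations. Decentralized SGD and the shared-buffer variant need $\exp(\Omega(\varepsilon^{-2}))$ iterations as $\varepsilon\to0$. By part (c), PD-SGDM with a fixed $\mu$ also needs exponentially many. The buffer must therefore be private, and its memory must grow with $T$.
\end{remark}

\section{Examples}
We work out the consequences for three networks. Let $\sigma\asymp1$, and say that linear speedup holds when the tuned error is $O(1/\sqrt{KT})$.

\textbf{Rotation on a ring}. Let $K\ge3$, and let every worker overwrite its model with that of its successor. No two models are ever combined, and $s\asymp1/K$. In the range of Corollary~\ref{cor2}, linear speedup holds if and only if $p\lesssim(\log T)/K$. The transient time is thus $e^{\Theta(Kp)}$.

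\textbf{Even ring without self-loops}. Let every worker take the mean of its two neighbors. This symmetric matrix satisfies Assumption~1 of \cite{gao} and has $s\asymp K^{-2}$. In the range of Corollary~\ref{cor2}, linear speedup holds if and only if $\log T\gtrsim K$.

\textbf{A small positive gap}. Let $W_0$ have three classes, with every worker taking the mean of the next class. Then $W=(1-\rho)W_0+\rho J$ has $s=1$. Let $\rho\le c/2$, let $T$ be large, and let $p\le T^{1/4}/K^{3/4}$, the range of periods for which \cite{gao} can give a linear speedup. By Eqs.~(\ref{tuned}) and~(\ref{low1}), PD-SGDM has a linear speedup if and only if
\begin{equation}
\rho+\frac{p\log T}{T}\gtrsim\frac{Kp^2}{T} .
\end{equation}
In particular, a total weight $\rho R\asymp Kp$ on global averaging suffices, however long the run is. With shared buffers or no momentum, Eq.~(\ref{low2}) requires $\rho R+\log T\gtrsim\sqrt{KT}$.

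\section{Conclusions}
PD-SGDM needs a connected network but not a spectral gap, and it owes this to its private buffers. We have determined the cost of a zero gap up to constants. The cost is an exponentially long transient, so a designer who can add self-weights should still do so. Our lower bounds concern constant parameters, heterogeneous losses and the averaged criterion of \cite{gao}. We have not proved that the middle term of Eq.~(\ref{tuned}) is optimal, and we have not treated compressed communication.

\begin{thebibliography}{99}
\bibitem{alghunaim} S. A. Alghunaim, H. Cai, and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
\bibitem{azagra} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 2018. arXiv:1706.02235.
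\bibitem{chatterjee} S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.
\bibitem{cutkosky} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{fournier} L. Fournier, A. Nabli, M. Aminbeidokhti, M. Pedersoli, E. Belilovsky, and E. Oyallon. WASH: Train your ensemble with communication-efficient weight shuffling, then average. arXiv:2405.17517, 2024.
\bibitem{gao} H. Gao and H. Huang. Periodic stochastic gradient descent with momentum for decentralized training. arXiv:2008.10435, 2020.
\bibitem{huang} K. Huang, S. Pu, and A. Nedi\'c. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.
\bibitem{iacob} A. Iacob et al. DES-LOC: Desynced low communication adaptive optimizers for training foundation models. arXiv:2505.22549, 2025.
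\bibitem{kluger} N. Kluger, A. Attia, and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? \emph{NeurIPS}, 2017.
\bibitem{lin} T. Lin, S. P. Karimireddy, S. U. Stich, and M. Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. \emph{ICML}, 2021.
\bibitem{liu} Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. \emph{NeurIPS}, 2020.
\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
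\bibitem{vogels} T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. arXiv:2206.03093, 2022.
\bibitem{wells} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8, 1973.
\bibitem{yu} H. Yu, R. Jin, and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. \emph{ICML}, 2019.
\end{thebibliography}

\section{Supplement}
\subsection{Proof of Theorem~\ref{upper}}\label{proof1}
We stack the workers' vectors as the rows of a matrix, and use the inner product $\langle X,X'\rangle=\frac1K\sum_k\langle\x^{(k)},\x'^{(k)}\rangle$ and its norm. Then $J$ and $\Pi$ are orthogonal projections that commute with $W$, and $W$ does not increase norms. Let $\Phi(X)=\frac1K\sum_kf^{(k)}(\x^{(k)})$. Its gradient has rows $\nabla f^{(k)}(\x^{(k)})$, is $1$-Lipschitz, and has norm at most $1$.

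Let $X_t$ hold the models and $\Xi_t$ the gradient noise. Let $U_t$ hold the vectors $\beta\m_t^{(k)}$. Then
\begin{equation}
U_t=\mu U_{t-1}+\beta(\nabla\Phi(X_t)+\Xi_t) ,\qquad X_{t+1/2}=X_t-\tfrac\beta4U_t .
\end{equation}
Consequently $\|U_t\|\le1$, $\|U_t-U_{t-1}\|\le2\beta$, and $JX_{t+1}=JX_t-\frac\beta4JU_t$. For a sequence $(A_t)$ we write $\|A\|_{[n]}^2=\sum_{t=0}^{n-1}\E\|A_t\|^2$. We also put $D_n=\|\Pi X\|_{[n]}^2$ and $Z_t=\nabla\Phi(X_t)-U_{t-1}$.

\begin{lemma}\label{mean}
For $1\le n\le T$,
\begin{align}
\sum_{t<n}\E\|\nabla f(\bar\x_t)\|^2+\frac12\|JU\|_{[n]}^2&\le\frac{12}{\beta}+\frac{4\beta n\sigma^2}{K}+4D_n ,\label{m1}\\
\|Z\|_{[n]}^2&\lesssim\frac1\beta+\beta n+D_n .\label{m2}
\end{align}
\end{lemma}
\begin{proof}
Put $X_{-1}=X_0$ and $H_t=U_t-\nabla\Phi(JX_t)$. Then $\|H_{-1}\|\le1$ and
\[
H_t=\mu H_{t-1}+\mu[\nabla\Phi(JX_{t-1})-\nabla\Phi(JX_t)]+\beta[\nabla\Phi(X_t)-\nabla\Phi(JX_t)]+\beta\Xi_t .
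\]
The two brackets have norms at most $\frac\beta4\|JU_{t-1}\|$ and $\|\Pi X_t\|$. Convolution with $(\mu^j)_{j\ge0}$ multiplies $\|\cdot\|_{[n]}$ by at most $1/\beta$, and the $\Xi_t$ are martingale differences. Unrolling the recursion therefore gives
\begin{equation}\label{track}
\|H\|_{[n]}\le\beta^{-1/2}+\tfrac14\|JU\|_{[n]}+\sqrt{D_n}+\sigma\sqrt{\beta n} .
\end{equation}
By independence across workers, the same bound holds for $JH$ with $\sigma/\sqrt K$ in place of $\sigma$. Thus
\[
\|JH\|_{[n]}^2\le4/\beta+\tfrac14\|JU\|_{[n]}^2+4D_n+4\beta n\sigma^2/K .
\]
Smoothness of $f$ and $\beta\le1$ give
\[
\|\nabla f(\bar\x_t)\|^2+\tfrac34\|JU_t\|^2\le\tfrac8\beta\big(f(\bar\x_t)-f(\bar\x_{t+1})\big)+\|JH_t\|^2 .
\]
Summing over $t$ proves Eq.~(\ref{m1}). Finally, $\|Z_t\|\le\|\Pi X_t\|+\frac\beta4\|JU_{t-1}\|+\|H_{t-1}\|$, so Eq.~(\ref{m2}) follows from Eqs.~(\ref{m1}) and~(\ref{track}).
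\end{proof}

Since the disagreement need not contract, we bound it through the change of each worker's model over one round. Define
\[
Y_r=X_{rp} ,\qquad V_r=Y_r-Y_{r-1} ,\qquad S_r=\frac1p\sum_{j=0}^{p-1}U_{rp+j} ,\qquad v_r=\E\|\Pi V_r\|^2+a^2 .
\]
The algorithm reads
\begin{equation}\label{round}
Y_{r+1}=W\big(Y_r-\tfrac a4S_r\big) .
\end{equation}
Hence $\|V_1\|\le a/4$ and $JV_r=-\frac a4JS_{r-1}$, and so $\E\|V_r\|^2\le v_r$. Eq.~(\ref{round}) also gives $(I-W)Y_r=-V_{r+1}-\frac a4WS_r$, and thus $\|\Pi Y_r\|\le(\|V_{r+1}\|+a/4)/s$. For $t$ in round $r$ we have $\|X_t-Y_r\|\le a/4$. It follows that
\begin{equation}\label{cons}
\E\|\Pi X_t\|^2\lesssim\frac{v_{r+1}}{s^2} ,\qquad D_{np}\lesssim\frac{p}{s^2}\sum_{r=1}^nv_r .
\end{equation}
We also need the error of the trapezoid rule,
\[
\tau(X,X')=\tfrac12\langle X'-X,\nabla\Phi(X)+\nabla\Phi(X')\rangle-\Phi(X')+\Phi(X) ,\qquad\tau_r=\tau(Y_{r-1},Y_r) .
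\]
Smoothness gives $|\tau_r|\le\|V_r\|^2$.

\begin{lemma}\label{energy}
For $0\le n<R$,
\begin{equation}\label{en}
v_{n+1}+\rho\sum_{r=1}^{n+1}(v_r-a^2)\lesssim a^2+a^2\Big|\sum_{r=1}^n\E\tau_r\Big|+\sum_{r=1}^n\Big[\Big(\frac{a^2}p+\frac{a^3}{s^2}\Big)v_r+a^3\sqrt{v_r}\Big] .
\end{equation}
\end{lemma}
\begin{proof}
The case $n=0$ follows from $\|V_1\|\le a/4$. For $1\le r<R$, telescoping gives $S_r-S_{r-1}=aQ_r$, where
\[
Q_r=\sum_{|i|<p}\frac{p-|i|}{p^2}\big(\nabla\Phi(X_{rp+i})+\Xi_{rp+i}-U_{rp+i-1}\big) .
\]
The weights sum to one, so $\|Q_r\|\le2$. By Eq.~(\ref{round}), $V_{r+1}=W(V_r-\frac{a^2}4Q_r)$. Since $(1+\rho)(1-\rho)^2\le1$,
\begin{equation}\label{step}
\|V_{r+1}\|^2+\rho\|\Pi V_{r+1}\|^2\le\|V_r\|^2-\frac{a^2}2\langle V_r,Q_r\rangle+\frac{a^4}4 .
\end{equation}
We bound the contribution of each of the three parts of $Q_r$ to $-\sum_{r=1}^n\E\langle V_r,Q_r\rangle$.

\emph{Noise.} For $r\ge2$, $V_r$ is within $a^2/2$ of $WV_{r-1}$, which depends only on samples drawn before iteration $(r-1)p$. Hence $|\E\langle V_r,\Xi_{rp+i}\rangle|\le a^2/2$ for $|i|<p$. For $r=1$ this quantity is at most $a/4$. The contribution is at most $1+na^2$.

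\emph{Gradients.} The terms with $i\ge0$ have total weight $\frac12+\frac1{2p}$ and are evaluated within $a/4$ of $Y_r$. The others have total weight $\frac12-\frac1{2p}$ and are evaluated within $a/4$ of $Y_{r-1}$. So the gradient part of $\langle V_r,Q_r\rangle$ equals
\[
\Phi(Y_r)-\Phi(Y_{r-1})+\tau_r+O\big(\|V_r\|^2/p+a\|V_r\|\big) .
\]
The first difference telescopes, and $\Phi(Y_0)-\Phi(Y_n)\le\Phi(Y_0)-\Phi(JY_n)+\|\Pi Y_n\|\le1+\|\Pi Y_n\|$.

\emph{Buffers.} The matrices $S_{r-1}$ and $U_{rp+i-1}$, $|i|<p$, are all within $2a$ of $U_{rp-1}$. So the buffer part of $-\langle V_r,Q_r\rangle$ equals
\[
\langle\Pi V_r,U_{rp-1}\rangle+\langle JV_r,S_{r-1}\rangle+O(a\|V_r\|) .
\]
The middle term is $-\frac a4\|JS_{r-1}\|^2\le0$. For the first term, summation by parts and $\Pi Y_0=0$ give
\[
\sum_{r=1}^n\langle\Pi V_r,U_{rp-1}\rangle=\langle\Pi Y_n,U_{np-1}\rangle-\beta\sum_{r=1}^{n-1}\sum_{j=0}^{p-1}\langle\Pi Y_r,Z_{rp+j}+\Xi_{rp+j}\rangle .
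\]
The noise terms have mean zero. By Eqs.~(\ref{m2}) and~(\ref{cons}), the expectation is at most
\[
\E\|\Pi Y_n\|+a\sum_{r<n}\E\|\Pi Y_r\|^2+\beta\|Z\|_{[np]}^2\lesssim\E\|\Pi Y_n\|+1+na^2+\frac a{s^2}\sum_{r=1}^nv_r .
\]

Now sum Eq.~(\ref{step}) over $r\le n$, insert these three bounds, and use $a^4\le a^3\sqrt{v_r}$. The only resulting term that is absent from Eq.~(\ref{en}) is a constant multiple of $a^2\E\|\Pi Y_n\|$. By Eq.~(\ref{cons}) and $a\le s$, it is $O(a\sqrt{v_{n+1}})$. This is at most $v_{n+1}/2+O(a^2)$, and we move $v_{n+1}/2$ to the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Eqs.~(\ref{m1}) and~(\ref{cons}), it suffices to show that $\frac1R\sum_{r=1}^Rv_r\lesssim a^2\Gamma$.

(i) Since $|\E\tau_r|\le v_r$ and $a\le\sqrt{v_r}$, Lemma~\ref{energy} gives a universal $C_1$ with
\begin{equation}\label{gron}
v_{n+1}+\rho\sum_{r=1}^{n+1}(v_r-a^2)\le C_1a^2+C_1\kappa\sum_{r=1}^nv_r .
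\end{equation}
The sum on the left is nonnegative, so induction yields $v_{n+1}\le C_1a^2(1+C_1\kappa)^n$.

(ii) Let $\rho\ge2C_1\kappa$. If $\rho R\le1$, the last bound is $O(a^2)$. If $\rho R>1$, take $n=R-1$ in Eq.~(\ref{gron}) to get $\frac\rho2\sum_{r=1}^Rv_r\le(C_1+\rho R)a^2\lesssim\rho Ra^2$.

(iii) For symmetric $W$, consecutive trapezoid errors almost cancel. Put $\lambda=\log(eR)$. Eq.~(\ref{round}) gives $Y_r=Y_0-\frac a4\sum_{j=1}^rW^jS_{r-j}$, and symmetry gives
\[
\|W^j(I-W^2)\|_2\le\max_{0\le x\le1}x^j(1-x^2)\le\frac2{j+2} .
\]
Therefore $\|Y_{r+1}-Y_{r-1}\|\le\|(I-W^2)Y_{r-1}\|+a/2\lesssim a\lambda$.

The function $\tau$ is antisymmetric. Moreover, $\tau(X,\cdot)$ is $2b$-Lipschitz on the ball of radius $b$ around $X$. To see this, subtract an affine function from $\Phi$ so that $\nabla\Phi(X)=0$. This leaves $\tau$ unchanged and gives $\|\nabla\Phi\|\le b$ on the ball. Hence
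\[
|\tau_r+\tau_{r+1}|=|\tau(Y_r,Y_{r+1})-\tau(Y_r,Y_{r-1})|\lesssim a\lambda(\|V_r\|+\|V_{r+1}\|) .
\]
Group the $\tau_r$ in consecutive pairs, leaving out $\tau_1$ if $n$ is odd. This gives $|\sum_{r\le n}\E\tau_r|\lesssim a^2+a\lambda\sum_{r\le n}\sqrt{v_r}$. With $\tilde v_r=v_r+(ap\lambda)^2$ we have $a^3\lambda\sqrt{v_r}\le(a^2/p)\tilde v_r$, so Lemma~\ref{energy} implies
\[
\tilde v_{n+1}\lesssim(ap\lambda)^2+\Big(\frac{a^2}p+\frac{a^3}{s^2}\Big)\sum_{r=1}^n\tilde v_r .
\]
The induction used in (i) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{proof2}
We use one problem for small step sizes and another for all remaining step sizes. For $\epsilon,\zeta>0$, let $q_{\epsilon,\zeta}$ be the function on $\mathbb{R}$ with $q_{\epsilon,\zeta}(0)=0$ and derivative $\min\{0,-\epsilon+\frac12\max\{0,z-\zeta\}\}$. It is $\frac12$-smooth, has slope $-\epsilon$ for $z\le\zeta$, and has minimum $-\epsilon\zeta-\epsilon^2$.

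\begin{lemma}\label{slow}
Both $\Err(\eta,\mu)$ and $\Err_{\rm sh}(\eta,\mu)$ are at least $\frac14\min\big\{1,\frac1T\max\{\eta^{-1/2},\beta/\eta\}\big\}$.
\end{lemma}
\begin{proof}
Give every worker the loss $q_{1/2,1}$ and start at $0$. The models stay equal and satisfy $x_t\le\frac\eta2\min\{t^2,t/\beta\}$. So the gradient is $-1/2$ for all $0\le t\le\max\{\eta^{-1/2},\beta/\eta\}$.
\end{proof}

\begin{lemma}[\cite{wells,azagra}]\label{ext}
Suppose that finitely many triples $(\x_i,f_i,\g_i)$ satisfy, for all $i,j$,
\begin{equation}\label{whitney}
\|\g_i-\g_j\|\le M\|\x_i-\x_j\| ,\qquad|f_j-f_i-\langle\g_i,\x_j-\x_i\rangle|\le M\|\x_i-\x_j\|^2 .
\end{equation}
Then some $5M$-smooth function has value $f_i$ and gradient $\g_i$ at every $\x_i$.
\end{lemma}
\begin{proof}
By \cite[Theorem 3.4]{azagra}, an $M'$-smooth interpolant exists if, for all $i,j$,
\[
f_j-f_i-\tfrac12\langle\g_i+\g_j,\x_j-\x_i\rangle\le\tfrac{M'}4\|\x_i-\x_j\|^2-\tfrac1{4M'}\|\g_i-\g_j\|^2 .
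\]
Eq.~(\ref{whitney}), used in both orders, bounds the left side by $M\|\x_i-\x_j\|^2$. So $M'=5M$ suffices.
\end{proof}

Define
\[
A=\sum_{n=0}^{p-1}\mu^n ,\qquad A_1=\sum_{n=0}^{p-1}(p-n)\mu^n ,\qquad A_2=\sum_{n=0}^{p-1}n\mu^n ,\qquad\bar A=\sum_{n=0}^{T-1}\mu^n .
\]
Then $A_1+A_2=pA$, and pairing $n$ with $p-n$ shows that $A_1-A_2\ge p$. From $\mu^n\le1/(1+\beta n)$ we get $A\ge p/(1+\beta p)$ and $\bar A\ge T/(1+\beta T)$. Let $P$ be the cyclic shift of coordinates in $\mathbb{R}^h$. We treat three cases together, with the following parameters.
\begin{center}
\begin{tabular}{lcccc}
\hline
Case & $B$ & $N$ & $\omega$ & $E$\\
\hline
I: private buffers, $h\ge3$ & $1$ & $pA$ & $1$ & $P^{-1}$\\
II: private buffers, $h=2$ & $p$ & $A_1-A_2$ & $1$ & $P^{-1}$\\
III: shared buffers, $h\ge2$ & $1$ & $pA$ & $\beta A+\theta$ & $(1-\rho)I$\\
\hline
\end{tabular}
\end{center}
In every case $N\le pA\le BN$, $\omega\ge\theta\ge\rho$, and $\theta R\ge5$.

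\begin{lemma}\label{unstable}
There are universal constants $c,c_0>0$ such that, if $B\theta\le c$ and $\theta\omega\le c_0\eta N$, then some problem with exact gradients in dimension $h+1$ has error $\gtrsim1/(RB\theta)$.
\end{lemma}
\begin{proof}
We prescribe a run in which the classes move apart, and then construct losses that generate it. Points are written $(z,\y)\in\mathbb{R}\times\mathbb{R}^h$, and the run starts at the origin. The coordinate $z$ is common to all workers and serves as a clock. Hidden constants do not depend on $c$ or $c_0$ until these are fixed at the end. Put $b=(RB\theta)^{-1/2}\le1$.

\emph{Step 1: the run.} Let $\psi_r=b/(1+e^{\theta(R/2-r)})$. As a function of real $r$, it satisfies
\begin{equation}\label{logistic}
0<\psi'\le\theta\psi ,\qquad|\psi''|\le\theta\psi' ,\qquad|\psi'''|\le\theta^2\psi' .
\end{equation}
The definition of $\theta$ gives $\psi_2\lesssim b/T^4$, and $\psi_r\le b/T^2$ for $r\le R/4$. Let $\hat\psi_r=\psi_r$ for $r\ge1$ and $\hat\psi_r=0$ for $r\le0$. Let $\e_0$ be a coordinate vector of $\mathbb{R}^h$, put $\e=\e_0-\mathbf{1}/h$, and define
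\[
\phi_r=\frac1{\eta N}\Big(\frac{\hat\psi_{r+1}}{1-\rho}-\hat\psi_r\Big)\ge0 ,\qquad\g_r=-\phi_r\e+\mu^p\phi_{r-1}E\e .
\]
Throughout round $r$, we give the workers of class $\mathcal{C}_i$ the gradient $(-\epsilon,P^{i+r}\g_r)$, where $\epsilon$ is chosen in Step 3.

By induction, the second components of their model and buffer have the form $P^{i+r}\y_t$ and $P^{i+r}\m_t$, with $\y_t,\m_t\perp\mathbf{1}$. Indeed, $W_0$ passes the vector of class $i+1$ to class $i$, and the mean over all classes is zero. A communication therefore multiplies $\y$ by $1-\rho$ and $\m$ by $E$. In particular, $\bar\x_t=(z_t,\mathbf{0})$. The second term of $\g_r$ removes the previous round from the buffer, and another induction gives
\[
\m_{rp+j}=-\phi_r\sum_{n=0}^j\mu^n\,\e-\phi_{r-1}\sum_{n=j+1}^{p-1}\mu^n\,E\e\qquad(0\le j<p) .
\]
Summing over $j$ yields $\y_{(r+1)p}=(1-\rho)(\y_{rp}+\eta\phi_rA_1\e+\eta\phi_{r-1}A_2E\e)$. Hence, for $t$ in round $r$,
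\begin{equation}\label{traj}
\y_{rp}=\frac{A_1\hat\psi_r\e+A_2\hat\psi_{r-1}E\e}{N} ,\qquad\|\y_t-\y_{rp}\|\le B\eta N(\phi_r+\phi_{r-1}) .
\end{equation}

\emph{Step 2: estimates along the run.} For $r\ge1$, Eq.~(\ref{logistic}) and $\rho\le\theta$ give $\eta N\phi_r\lesssim\theta\psi_r$. They also show that the first and second forward differences of $\eta N\phi_r$ are $O(\theta(\psi_{r+1}-\psi_r))$ and $O(\theta^2(\psi_{r+1}-\psi_r))$. In Case III we write
\[
\g_r=-\big[(\phi_r-\phi_{r-1})+(1-\mu^p(1-\rho))\phi_{r-1}\big]\e ,\qquad0\le1-\mu^p(1-\rho)\le\beta A+\rho\le\omega .
\]
Using $\theta\omega\le c_0\eta N$, we obtain in all three cases, for $r\ge2$,
\begin{equation}\label{grad}
\|\g_r\|\lesssim c_0\psi_r ,\qquad\|\g_{r+1}-\g_r\|\lesssim c_0(\psi_{r+1}-\psi_r)\le c_0\theta\psi_{r+1} .
\end{equation}
Next, for $t$ in round $r\ge2$ and any $n$ not divisible by $h$, we claim that
\begin{equation}\label{geom}
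\begin{aligned}
&\|\y_t-\y_{rp}\|\lesssim B\theta\psi_r ,&\qquad&\|\y_{(r+1)p}-\y_{rp}\|\lesssim\theta\psi_r ,\\
&\|P^n\y_{rp}-\y_{rp}\|\gtrsim\psi_r ,&&\|\y_t\|\asymp\psi_r .
\end{aligned}
\end{equation}
The first bound follows from Eq.~(\ref{traj}), and so does the second in Cases I and III, where $N=A_1+A_2$. The remaining checks are as follows.
\begin{itemize}
\item In Case I, $\y_{rp}$ differs by a multiple of $\mathbf{1}$ from $\mathbf{u}=\alpha_1\e_0+\alpha_2P^{-1}\e_0$, where $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2\asymp\psi_r$. Since $h\ge3$, we have $\langle\mathbf{u},P^n\mathbf{u}\rangle\le\alpha_1\alpha_2$. Thus $\|P^n\mathbf{u}-\mathbf{u}\|^2\ge\alpha_1^2+\alpha_2^2$, which is the third bound.
\item In Case II, $E\e=P\e=-\e$, so $\y_{rp}=[\psi_r+\frac{A_2}N(\psi_r-\psi_{r-1})]\e$ with $A_2/N\le B$. The coefficient is $\asymp\psi_r$, and its increment is $O((\theta+B\theta^2)\psi_r)$. This gives the second and third bounds.
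\item In Case III, $\y_{rp}$ is $\e$ times a coefficient $\asymp\psi_r$, and $\|P^n\e-\e\|=\sqrt2$.
\end{itemize}
In each case $\|\y_{rp}\|\asymp\psi_r$, so the fourth bound follows from the first when $c$ is small. In the initial rounds $r\in\{0,1\}$ we have $\eta N\phi_r\lesssim\psi_2$. Since $1/(\eta N)\le c_0/\theta^2\le c_0T^2$, these rounds satisfy
\begin{equation}\label{early}
\|\y_t\|\lesssim b/T^2 ,\qquad\|\g_r\|\lesssim c_0b/T^2 .
\end{equation}

\emph{Step 3: the clock.} Put $\nu=\sqrt B\,\theta b/p\le b$ and $\epsilon=\nu/(\eta\bar A)$. We have $\theta\le c_0\eta p\bar A$. In Cases I and II this follows from $N\le p\bar A$. In Case III it follows from $c_0\eta p\ge\theta(\beta+\theta/A)\ge\theta(\beta+1/T)$. Consequently
\begin{equation}\label{cost}
\epsilon\le c_0\sqrt B\,b\le c_0 ,\qquad\epsilon\nu T\le c_0RB\theta b^2=c_0 .
\end{equation}
For $t<T$, the increment $z_{t+1}-z_t=\eta\epsilon\sum_{n\le t}\mu^n$ lies between $\nu(t+1)/T$ and $\nu$. So for $t<t'<T$,
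\begin{equation}\label{clock1}
z_{t'}-z_t\ge\frac b{T^2} ,\qquad z_{t'}-z_t\ge\frac{\nu(t'-t)t'}{2T} .
\end{equation}
Suppose that $t,t'$ lie in rounds $r<r'$. Then $t'/T\ge r'/R\ge\psi_{r'}/(4b)$, as one checks separately for $r'\le R/4$ and $r'>R/4$. Hence
\begin{equation}\label{clock2}
z_{t'}-z_t\ge\tfrac18\sqrt B\,\theta\,(r'-r-1)\,\psi_{r'} .
\end{equation}

\emph{Step 4: interpolation.} For $r\ge2$, define the affine function
\[
\Lambda_r(\y)=\langle\g_r,\y\rangle-\sum_{j=2}^{r-1}\langle\g_{j+1}-\g_j,\y_{(j+1)p}\rangle .
\]
Fix a class $i$. We prescribe three kinds of data, where $r$ is the round of the iteration $t<T$, and we attach a radius $\varrho$ to each point.
\begin{center}
\begin{tabular}{lcccc}
\hline
Kind & Point & Value & Gradient & $\varrho$\\
\hline
early ($r\le1$) & $(z_t,P^{i+r}\y_t)$ & $0$ & $(0,P^{i+r}\g_r)$ & $b/T^2$\\
regular ($r\ge2$) & $(z_t,P^{i+r}\y_t)$ & $\Lambda_r(\y_t)$ & $(0,P^{i+r}\g_r)$ & $\psi_r$\\
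mean ($t\ge T/2$) & $(z_t,\mathbf{0})$ & $0$ & $(0,c_0b\,\e_0)$ & $b$\\
\hline
\end{tabular}
\end{center}
By Eqs.~(\ref{grad})--(\ref{early}), every value is $O(c_0\varrho^2)$ and every gradient is $O(c_0\varrho)$. Call two points \emph{far} if their distance is $\gtrsim$ both radii. Far pairs satisfy Eq.~(\ref{whitney}) with $M=O(c_0)$. We now check that all pairs do.
\begin{enumerate}
\item For two mean points, or two regular points of the same round, both left sides in Eq.~(\ref{whitney}) vanish.

\item Two early points are far by Eq.~(\ref{clock1}). An early point and a regular point of round $r$ are also far, because their distance is at least $b/T^2$ and at least $\|\y_t\|-O(b/T^2)$, where $\|\y_t\|\asymp\psi_r$.

\item A mean point is far from every early or regular point. Let the latter lie in round $r$. If $r\ge R/2-1/\theta$, then $r\ge2$ for small $c$, and $\|\y_t\|\asymp\psi_r\ge b/4$. Otherwise the two iterations differ by at least $p/(2\theta)$, and Eq.~(\ref{clock1}) gives a distance of at least $b/8$.

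\item Take regular points in rounds $r<r'$, with $n=r'-r$ not divisible by $h$. By Eq.~(\ref{geom}), their distance $D$ satisfies
\[
D\ge\|P^n\y_{r'p}-\y_{r'p}\|-O\big((n-1)\theta\psi_{r'}\big)-O(B\theta\psi_{r'}) .
\]
The middle term is $O(D)$ by Eq.~(\ref{clock2}). So $D\gtrsim\psi_{r'}$ for small $c$, and the pair is far.

\item Take regular points at iterations $t,t'$ in rounds $r<r'$, with $n=r'-r$ divisible by $h$. Then $P^{i+r}=P^{i+r'}$ and $n\ge2$, so their distance satisfies $D\gtrsim\sqrt B\,\theta n\psi_{r'}$ by Eq.~(\ref{clock2}). Eq.~(\ref{grad}) gives $\|\g_{r'}-\g_r\|\lesssim c_0\theta n\psi_{r'}\lesssim c_0D$. The two remainders in Eq.~(\ref{whitney}) are $|\Lambda_{r'}(\y)-\Lambda_r(\y)|$ for $\y\in\{\y_t,\y_{t'}\}$, and
\[
|\Lambda_{r'}(\y)-\Lambda_r(\y)|=\Big|\sum_{j=r}^{r'-1}\langle\g_{j+1}-\g_j,\y-\y_{(j+1)p}\rangle\Big|\lesssim c_0\,n(n+B)\theta^2\psi_{r'}^2\lesssim c_0D^2 .
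\]
\end{enumerate}
Lemma~\ref{ext} now gives an $O(c_0)$-smooth function $u_i$ that interpolates the data of class $i$.

\emph{Step 5: the losses.} Let $\Sigma=[0,z_{T-1}]\times\{\mathbf{0}\}$. All data points lie within $C_2b$ of $\Sigma$ for a universal $C_2$. Since $\nu\le b$, every point of $\Sigma$ lies within $O(b)$ of a data point. Thus $|u_i|\lesssim c_0b^2$ and $\|\nabla u_i\|\lesssim c_0b$ within distance $2C_2b$ of $\Sigma$. Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $k\in\mathcal{C}_i$ and $\x=(z,\y)$, set
\[
f^{(k)}(\x)=q_{\epsilon,\nu T}(z)+u_i(\x)\,\chi\Big(\frac{\operatorname{dist}(\x,\Sigma)^2}{C_2^2b^2}\Big) .
\]
The squared distance to a convex set is $2$-smooth, so the cutoff factor has gradient $O(1/b)$ and is $O(1/b^2)$-smooth. The second summand is therefore $O(c_0)$-smooth, with values $O(c_0b^2)$ and gradient $O(c_0b)$. Together with Eq.~(\ref{cost}), this verifies Assumption~\ref{loss} once $c_0$ is a small universal constant.

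These losses have the gradients prescribed in Step 1 at every point of the run, so by induction the algorithm produces that run. For $T/2\le t<T$, the point $\bar\x_t$ is a mean point of every class, and so $\|\nabla f(\bar\x_t)\|\ge c_0b$. The error is at least $c_0^2b^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
If $\theta\omega\le c_0\eta N$, Lemma~\ref{unstable} gives error $\gtrsim1/(RB\theta)$. This implies the claim because $B\theta\le1$. Otherwise $\eta\lesssim\theta\omega/N$, and we apply Lemma~\ref{slow}. The minimum with $1$ in that lemma is harmless, since $RB\theta\ge1$.

For private buffers, $N\ge pA/B$ gives $\eta\lesssim B\theta(1+\beta p)/p^2$. If $\beta p\le1$, then
\[
\frac1{T\sqrt\eta}\gtrsim\frac1{R\sqrt{B\theta}}\qquad\text{and}\qquad\frac\beta{T\eta}\gtrsim\frac{\beta p}{RB\theta} .
\]
If $\beta p>1$, then $\beta/(T\eta)\gtrsim1/(RB\theta)$. This proves Eq.~(\ref{low1}).

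For shared buffers,
\[
\eta\lesssim\frac{\theta\beta}p+\frac{\theta^2(1+\beta p)}{p^2}\lesssim\max\Big\{\frac{\theta\beta}p,\frac{\theta^2}{p^2}\Big\} .
\]
Hence $\max\{\beta/\eta,\eta^{-1/2}\}\gtrsim p/\theta$, which proves Eq.~(\ref{low2}).
\end{proof}

\subsection{Proofs of the Corollaries}\label{proof3}
Let $C\ge1$ be the constant of Theorem~\ref{upper}. When $\sigma=0$, we omit the entries containing $1/\sigma$ from the minima below.

\begin{proof}[Proof of Corollary~\ref{cor1}]
We may assume $sR\ge1$, since $\Err^*\le1$. Put $\ell=\log(e+s^4R)$, and take $\beta=a/p$ with
\[
a=\min\Big\{\frac p\sigma\sqrt{\frac KT},\ \Big(\frac{s^2}R\Big)^{1/3},\ \sqrt{\frac{\rho+\ell/R}{8C}}\Big\}\le s .
\]
The first two terms of Eq.~(\ref{main}) are then $\lesssim$ the right side of Eq.~(\ref{tuned}). Moreover, $a^2/s^2\le(sR)^{-2/3}$ and $C\kappa R\le(\rho R+\ell)/8+C$.

If $\rho R\ge\max\{\ell,2C\}$, then $C\kappa\le\rho$, and part (ii) of Theorem~\ref{upper} finishes the proof. Otherwise $\rho R\le\ell+2C$, and part (i) gives $\Gamma\lesssim e^{\ell/4}$. This is $O(1)$ if $s^4R\le1$. If $s^4R>1$, then $e^\ell\le4s^4R$ and $a^2\lesssim\ell/R$, so
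\[
\frac{a^2\Gamma}{s^2}\lesssim\frac{\ell e^{-\ell/4}}{\sqrt R}\lesssim\frac1{\sqrt{\ell R}}\lesssim\frac1{\sqrt{\rho R^2+\ell R}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
The hypothesis gives $p^2\le p^2/s\le T^{1/5}$. With $\rho=0$ we have $B\theta\le8T^{-4/5}\log T\le c$ for large $T_0$. So Theorem~\ref{lower} gives all the lower bounds, including (c).

For the upper bound in (a), note that $s^4R\ge T^{1/5}$. Thus $\log(e+s^4R)\gtrsim\log T$, and
\[
(sR)^{-2/3}=R^{-1/2}(s^4R)^{-1/6}\lesssim(R\log T)^{-1/2} .
\]
The claim follows from Corollary~\ref{cor1}.

For the upper bound in (b), take $\beta=\min\{\sigma^{-1}\sqrt{K/T},\sqrt{\log T/(20CT)}\}$. Then $a\le s$ for large $T_0$, and the first two terms of Eq.~(\ref{main}) have the required order. Furthermore, $Ca^2R/p=C\beta^2T\le\frac1{20}\log T$ and $a^3R/s^2\le\beta^3T^{7/5}\lesssim1$. Part (iii) of Theorem~\ref{upper} bounds the last term by a constant times
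\[
\beta^2\,\frac{p^4}{s^2}\,T^{1/20}\log^2T\le T^{-11/20}\log^3T\lesssim\frac1{\sqrt{T\log T}} .\qedhere
\]
\end{proof}

\end{document}
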